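\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\clocks}{\mathcal{C}}
\newcommand{\params}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}_{\geq 0}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}

\title{Language Emptiness for One Parametric Clock\\ and Integer Parameters: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a parametric timed automaton, clocks may be compared with unknown constants.
Bene\v{s}, Bezd\v{e}k, Larsen and Srba studied the case where time is
continuous, the parameters are integers, and only one of the clocks is compared
with them. They proved that one can decide whether some parameter valuation
makes the language nonempty (reachability) and whether some valuation makes it
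empty (safety), and that reachability is in NEXPTIME. Their proof is a
reduction, by corner-point abstraction, to earlier decision procedures for
discrete time. We give a direct proof that uses no result other than the
classical region construction. A pigeonhole argument bounds the parameters, and
repeated squaring of Boolean matrices tests a given valuation. The test is
deterministic, so for this class of automata the same proof places safety in
NEXPTIME as well.
\end{abstract}

\section{Introduction}

Language emptiness of timed automata is decided by a search in a finite region
graph~\cite{AD94}. Alur, Henzinger and Vardi~\cite{AHV93} allowed the constants
in the guards to be unknown parameters. One then asks whether some choice of
their values makes the language nonempty (\emph{reachability}), or whether some
choice makes it empty (\emph{safety}). The region graph grows with the chosen
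values, so it does not answer these questions by itself.

A clock is \emph{parametric} if it is compared with a parameter. The main
theorem of Bene\v{s}, Bezd\v{e}k, Larsen and Srba~\cite[Theorem~2]{BBLS15}
concerns continuous time, one parametric clock, any number of other clocks and
any number of integer parameters. It says that both problems are decidable and
that reachability is in NEXPTIME. The proof refines regions by corner points,
adjusts the guards according to the current corner, and shows in four
simulation lemmas that the result is an equivalent discrete-time automaton.
That automaton still has parameters. Decidability is then taken
from~\cite{AHV93}, and the complexity bound from a result on parametric
one-counter machines~\cite{BO14}.

We prove the whole theorem from the ordinary region graph. Let $x$ be the
parametric clock, and let the finite relation $G_n$ describe the computations
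that lead from $x=n$ to the next reset of $x$. The proof has three steps.
\begin{enumerate}
\item $G_0$ determines whether the language is empty (Lemma~\ref{lem:correct}).
\item If $G_i=G_j$ for some $i<j$ above all constants, and no parameter value
lies in $[i,j]$, then the parameters above $j$ can be lowered by $j-i$ without
changing $G_0$. Hence doubly exponential values suffice
(Lemma~\ref{lem:small}).
\item For such values, repeated squaring yields $G_0$ in exponential time
(Lemma~\ref{lem:eval}).
\end{enumerate}
The first step replaces the corner-point construction, and the other two
replace the results imported from~\cite{AHV93,BO14}. We also obtain that safety
is in NEXPTIME; no bound for it is stated in~\cite{BBLS15}.
Table~\ref{tbl:proofs} compares the proofs.

\begin{table}[t]
\caption{Proofs for one parametric clock and integer parameters}
\label{tbl:proofs}
\centering
\setlength{\tabcolsep}{4pt}
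\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l|l|p{4.3cm}}
 & guards & reachability & safety & tools \\ \hline
\cite{BBLS15} & all & NEXPTIME & decidable &
regions, corner points, 0/1-timed automata, one-counter machines \\ \hline
\cite{BQS19} & closed & NEXPTIME & -- &
one-counter, alternating two-way and B\"uchi automata, Galil's algorithm \\ \hline
here & all & NEXPTIME & \textbf{NEXPTIME} & regions, Boolean matrices
\end{tabular}
\end{table}

\paragraph{Related work.}
The first procedure for one parametric clock~\cite{AHV93} works in discrete
time and is nonelementary. Bundala and Ouaknine~\cite{BO14,BO17} gave an
elementary one and proved reachability NEXPTIME-hard. The proof closest to ours
is that of Bollig, Quaas and Sangnier~\cite{BQS19}, for reachability with
closed (non-strict) guards. After reducing to one-counter automata as
in~\cite{BO17}, they read a parameter valuation as a word, bound the
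parameters, guess them in binary and check the guess. We share this plan. Their
bound comes from translating alternating two-way automata into B\"uchi
automata, and their check uses an algorithm of Galil. P\'erez and
Raha~\cite{PR22} apply two-way automata to properties of all runs of
one-counter automata, including safety. These tools handle counters that can be
decremented. We can do without them because a clock only grows or returns to
zero.

The individual ideas below are also known. Cutting computations at the resets
of the parametric clock appears in~\cite{AHV93,BR03}. Keeping a fractional part
in a finite abstraction and counting whole time units separately is done
in~\cite{BDR08,BBLS15,FQSW20}. Summarising part of a word by a finite table is
Shepherdson's technique for two-way automata~\cite{She59}, and guessing a
length in binary and checking it by matrix squaring goes back to Stockmeyer and
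Meyer~\cite{SM73}. Our contribution is to combine them through a single
recurrence that applies directly in continuous time, with strict guards, and to
both problems.

The other theorem of~\cite{BBLS15}, undecidability for three parametric clocks
and one parameter, is an independent result that we do not revisit.

\section{Definitions}

We use the model of~\cite{BBLS15}. Fix finite sets $\clocks$ of \emph{clocks}
and $\params$ of \emph{parameters}. A \emph{guard} is a conjunction of
constraints $y\bowtie t$ with $y\in\clocks$, $t\in\N\cup\params$ and
${\bowtie}\in\{<,\le,=,\ge,>\}$. An \emph{invariant} is a guard that uses only
$<$ and $\le$.

\begin{definition}[Parametric Timed Automaton]
A \emph{PTA} $A$ consists of a finite alphabet, a finite set of locations, an
initial location $\ell_0$, a set of accepting locations, an invariant for each
location, and finitely many transitions $(\ell,g,a,R,\ell')$. Here $\ell,\ell'$
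are locations, $g$ is a guard, $a$ is a letter and $R\subseteq\clocks$. A clock
is \emph{parametric} if a guard or an invariant compares it with a parameter.
\end{definition}

We write $|A|$ for the size of $A$, with constants in binary. A \emph{parameter
valuation} is a map $\gamma:\params\to\N$, extended to constants by
$\gamma(c)=c$. Under $\gamma$, each constraint $y\bowtie t$ is read as
$y\bowtie\gamma(t)$. A \emph{configuration} is a pair $(\ell,\nu)$ where
$\nu:\clocks\to\R$ satisfies the invariant of $\ell$. A \emph{computation} is a
finite sequence of steps between configurations, each of one of two kinds:
\begin{itemize}
\item a \emph{delay} adds the same $d\in\R$ to all clocks;
\item an \emph{action} follows a transition $(\ell,g,a,R,\ell')$ whose guard
holds, and resets the clocks in $R$ to $0$.
\end{itemize}
Let $\nu_0$ map every clock to $0$. A computation is \emph{accepting} if it
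starts in $(\ell_0,\nu_0)$ and ends with an action that enters an accepting
location. Pairing each letter with the time elapsed since the previous action
(or the start) gives a timed word. The words of the accepting computations form
the language $L_\gamma(A)$.

\begin{problem}[Reachability]
Decide for a PTA $A$ whether $L_\gamma(A)\neq\emptyset$ for some $\gamma$.
\end{problem}

\begin{problem}[Safety]
Decide for a PTA $A$ whether $L_\gamma(A)=\emptyset$ for some $\gamma$.
\end{problem}

We assume from now on that $A$ has no invariants, that it has a single
accepting location $\ell_f\neq\ell_0$, and that all transitions into $\ell_f$
reset all clocks. To arrange this, first start $A$ in a fresh nonaccepting copy
of its initial location. Then add an unguarded transition, resetting all
clocks, from each accepting location to a new location $\ell_f$, and let only
$\ell_f$ accept. Finally, move each invariant into the guards of the
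transitions that leave its location. An upper bound that holds on leaving a
location has held since entering it, so these changes preserve emptiness for
every $\gamma$. They create no new parametric clock.

\section{Decidability for One Parametric Clock}

Let $A$ be a PTA in which no clock other than $x$ is parametric. Let $T$ be the
set of constants and parameters with which $x$ is compared, and let $M$ be the
maximum of $1$ and the constants of $A$.

\paragraph{Regions.}
Two clock valuations lie in the same \emph{region} if they satisfy the same
constraints $y\bowtie c$ with $c\in\{0,\dots,M\}$, and order the fractional
parts of the clocks that do not exceed $M$ in the same way. A \emph{vertex} is
a location together with a region; we regard it as a set of configurations. The
\emph{region graph} of an automaton without parameters has an edge from $v$ to
$v'$ whenever a step leads from a configuration in $v$ to one in $v'$. The edge
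is labelled with the transition used, or marked as a delay. The following is
the only result that we quote.

\begin{proposition}[Alur and Dill~\cite{AD94}]\label{prop:regions}
Let $B$ be a timed automaton with no parameters, no invariants and no constant
above $M$. Its region graph can be built in time $2^{\poly(|B|+\log M)}$. Every
path in this graph is followed by a computation, and that computation can be
started from any configuration in the first vertex of the path.
\end{proposition}

\paragraph{One Unit of Time.}
A \emph{type} is a map $\sigma:T\to\{-1,0,1\}$. A parameter valuation $\gamma$
assigns to each $n\in\N$ the type
\[ \sigma_n(t)=\sgn(\gamma(t)-n). \]
As $n$ grows, $\sigma_n(t)$ changes only at $n=\gamma(t)$ and $n=\gamma(t)+1$.
So the sequence $\sigma_0\sigma_1\sigma_2\cdots$ consists of at most $2|T|+1$
\emph{blocks} of equal types, the last of which is infinite. For all five
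comparisons $\bowtie$ we have
\begin{equation}\label{eq:shift}
n+u\bowtie\gamma(t)\iff u\bowtie\sigma_n(t)\qquad(0\le u<1).
\end{equation}
Indeed, $\gamma(t)-n$ is an integer, and $u$ lies strictly below every positive
integer and strictly above every negative one.

For a type $\sigma$, let $A_\sigma$ be obtained from $A$ by replacing each
constraint $x\bowtie t$ with $x\bowtie\sigma(t)$, and then adding $x<1$ to every
guard. A comparison with $-1$ is simply true or false. The automaton $A_\sigma$
has no parameters.

Let $Q$ be the set of vertices on which $x=0$, and put $N=|Q|\le
2^{\poly(|A|)}$. For a configuration $s$, let $[s]\in Q$ be the vertex reached
by setting $x$ to $0$ in $s$. We define two relations on $Q$, called \emph{up}
and \emph{down}:
\begin{itemize}
\item $(q,q')\in U_\sigma$ if $A_\sigma$ has a computation from some $s\in q$ to
some $s'$ with $[s']=q'$ that never resets $x$ and ends with $x=1$;
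\item $(q,q')\in D_\sigma$ if $A_\sigma$ has a computation from some $s\in q$ to
some $s'$ with $[s']=q'$ that resets $x$ in its last step and in no other.
\end{itemize}
The vertex of $s'$ determines both $[s']$ and whether $x=1$. By
Proposition~\ref{prop:regions}, the two relations can therefore be computed by
graph search in time $2^{\poly(|A|)}$, and they stay the same if ``some
$s\in q$'' is replaced with ``every $s\in q$''.

\paragraph{From One Reset to the Next.}
We compose relations from left to right, and write $\Id$ for the identity and
$^*$ for the reflexive transitive closure. Given $\gamma$, define
\begin{equation}\label{eq:def}
G_n=\bigcup_{m\ge n}U_{\sigma_n}U_{\sigma_{n+1}}\cdots U_{\sigma_{m-1}}D_{\sigma_m}
\ \subseteq\ Q\times Q,
\end{equation}
where the term for $m=n$ is $D_{\sigma_n}$. Thus $G_n$ depends only on the
sequence $\sigma_n\sigma_{n+1}\cdots$, and
\begin{equation}\label{eq:rec}
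G_n=D_{\sigma_n}\cup U_{\sigma_n}G_{n+1}.
\end{equation}
Let $q_0=[(\ell_0,\nu_0)]$ and $q_f=[(\ell_f,\nu_0)]$.

\begin{lemma}\label{lem:correct}
For every parameter valuation $\gamma$, we have $L_\gamma(A)\neq\emptyset$ iff
$(q_0,q_f)\in G_0^*$.
\end{lemma}
\begin{proof}
Consider a computation of $A$ under $\gamma$ that starts with $x=n$ and takes
all its actions while $x<n+1$. Call it an \emph{up piece at $n$} if it never
resets $x$ and ends with $x=n+1$. Call it a \emph{down piece at $n$} if it
resets $x$ in its last step and in no other. Subtract $n$ from $x$ throughout a
piece, except after the reset. By~\eqref{eq:shift}, this is a bijection from
the up pieces at $n$ to the computations that define $U_{\sigma_n}$, and from
the down pieces at $n$ to those that define $D_{\sigma_n}$. It does not change
$[s]$ for any configuration $s$.

An accepting computation ends in $(\ell_f,\nu_0)$ with a reset of $x$. Cut it
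after every reset of $x$. Each part leads from some $s$ with $x=0$ to some
$s'$, and its only reset of $x$ is its last step. Say that this step is taken
when $m\le x<m+1$. Cut the part again as soon as $x$ reaches each of
$1,\dots,m$, splitting delays where needed. This gives up pieces at
$0,\dots,m-1$ followed by a down piece at $m$; an action taken at exactly $x=n$
falls into the piece at $n$. Hence $([s],[s'])\in G_0$ for each part, and
$(q_0,q_f)\in G_0^*$.

Conversely, let $(q_0,q_f)\in G_0^*$. Expand this by~\eqref{eq:def} into a chain
of up and down pairs, and follow the chain from $(\ell_0,\nu_0)$. We maintain
that, when the next pair is $(q,q')\in U_{\sigma_n}$ or
$(q,q')\in D_{\sigma_n}$, the current configuration $s$ has $x=n$ and $[s]=q$.
The pair is witnessed from every configuration in $q$, so the bijection gives a
piece from $s$ to some $s'$ with $[s']=q'$. An up piece ends with $x=n+1$ and a
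down piece with $x=0$, as the following pair requires. The pieces together form
an accepting computation.
\qed
\end{proof}

\paragraph{Bounding and Testing the Parameters.}
The remaining two lemmas concern only the finite relations $G_n$. Put
\[ K=M+(2|T|+1)\cdot 2^{N^2}. \]

\begin{lemma}\label{lem:small}
For every parameter valuation there is one with the same relation $G_0$ and
with all values at most $K$.
\end{lemma}
\begin{proof}
Among the valuations with the given $G_0$, let $\gamma$ have the least sum of
values, and suppose that $\gamma(p)>K$ for some $p\in\params$. The pair
$(\sigma_n,G_n)$ takes at most $(2|T|+1)\cdot 2^{N^2}$ values, so there are
$M\le i<j\le K$ with $\sigma_i=\sigma_j$ and $G_i=G_j$. As $\sigma_i=\sigma_j$,
every $t\in T$ has $\gamma(t)<i$ or $\gamma(t)>j$. In the second case $t$ is a
parameter, because $j>M$.

Obtain $\gamma'$ by subtracting $j-i$ from every parameter value above $j$. The
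lowered values stay above $i$, so the sequence of types of $\gamma'$ is
\[ \sigma_0\cdots\sigma_{i-1}\,\sigma_j\,\sigma_{j+1}\cdots. \]
Let $G'_n$ be the relations of $\gamma'$. By~\eqref{eq:def} we have
$G'_i=G_j=G_i$, and then \eqref{eq:rec} for $n=i-1,\dots,0$ gives $G'_0=G_0$.
But $p$ has been lowered, which contradicts the choice of $\gamma$.
\qed
\end{proof}

\begin{lemma}\label{lem:eval}
Given $A$ and a valuation $\gamma$ with values at most $K$, written in binary,
$G_0$ can be computed in deterministic time $2^{\poly(|A|)}$.
\end{lemma}
\begin{proof}
Find the blocks of $\sigma_0\sigma_1\cdots$ by sorting the numbers $\gamma(t)$
and $\gamma(t)+1$. We compute $G_n$ at the first position $n$ of each block,
from the last block to the first. Write $U$ and $D$ for the two relations of
the current block. For the infinite block, \eqref{eq:def} gives $G_n=U^*D$. For
a block of finite length $k\ge1$, applying \eqref{eq:rec} $k$ times gives
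\[ G_n=(\Id\cup U)^{k-1}D\ \cup\ U^kG_{n+k}, \]
since $(\Id\cup U)^{k-1}=\Id\cup U\cup\dots\cup U^{k-1}$. Here $k\le K+1$, so
repeated squaring computes both powers with $O(\log K)=O(N^2+|A|)$ products of
Boolean $N\times N$ matrices. There are at most $2|T|+1$ blocks, and
$N\le2^{\poly(|A|)}$.
\qed
\end{proof}

The three lemmas give the main theorem.

\begin{theorem}\label{thm:main}
For PTA in continuous time with one parametric clock, any number of
nonparametric clocks and any number of nonnegative integer parameters, the
reachability and safety problems are both in NEXPTIME. In particular, both are
decidable.
\end{theorem}
\begin{proof}
Guess a valuation with values at most $K$; this takes $O(N^2+|A|)$ bits per
parameter. Compute $G_0$ by Lemma~\ref{lem:eval} and test whether
$(q_0,q_f)\in G_0^*$. For reachability, accept if the test succeeds. For
safety, accept if it fails. Both algorithms run in time $2^{\poly(|A|)}$, and
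they are correct by Lemmas~\ref{lem:correct} and~\ref{lem:small}.
\qed
\end{proof}

\section{Conclusion}

With one parametric clock and integer parameters, a valuation affects emptiness
only through the finite relation $G_0$. The recurrence~\eqref{eq:rec} lets us
both shrink the valuation and compute this relation, which settles reachability
and safety together.

Each hypothesis has a clear role. Integrality gives~\eqref{eq:shift}, and with
real parameters reachability is undecidable even for one parametric
clock~\cite{Mil00}. Having one parametric clock means that a single integer $n$
is kept outside the region graph. For two parametric clocks and one parameter,
discrete-time reachability is EXPSPACE-complete~\cite{GH20}, and a recent
preprint shows that a second parameter makes it undecidable~\cite{TW26}.

\end{document}
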